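# Minimax Error of Encircling Multiple Non-cooperative Targets from Relative Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

How closely can agents that measure only distances stay centered on a group of freely moving targets? This work answers the question up to constant factors. $M$ targets in $\mathbb R^n$ move at most $v$ per step and stay within $R$ of their center. A team of $m$ agents, $2\le m\le n+1$, moves at most $U$ per step and measures its distance to each identified target with error at most $\varepsilon$. It must form a regular simplex of radius $r$ about the center, which for $m=2$ is anti-synchronization. Assume that $\kappa=v/U$ is bounded away from one and that $U,R,\varepsilon\le r$. The least worst-case steady error of a deterministic controller then has order $v+\varepsilon$ for $m=n+1$, and order
$$v+\varepsilon+\min\{\kappa r,\ \kappa\rho+\sqrt{v\rho+\varepsilon r}\}$$
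for $m\le n$. Here $\rho=0$ if $M=1$ or $m=n$, $\rho=\min\{R,\kappa r\}$ if $2\le M\le m<n$, and $\rho=R$ otherwise. With exact distances and in the limit of fast sampling, two agents in space therefore have zero error for one target, error of order $\kappa\min\{R,\kappa r\}$ for two, and error of order $\kappa R$ for more. A third agent removes this error. For two agents on a preset horizontal circle, with slow targets, fast sampling and small noise, the leading constant is also determined.

## I. Introduction

Encirclement is used for escort, surveillance and interception. When targets do not cooperate and satellite positioning is unavailable, the agents may have only distances to steer by. For one target, Shames et al. [2] obtained circumnavigation with an error that shrinks with the target's drift. Matveev et al. [3] regulated the distance to a maneuvering planar target in continuous time. Bopardikar et al. [4] captured an evader of less than half the pursuers' speed, using one range-only pursuer in the plane and two in space.

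For several targets, the natural reference point is their center. Deghat et al. [5] located each target from bearings, while Matveev et al. [6] regulated the root-mean-square distance to the group. The closest work is that of Liu et al. [1]. They keep just two agents opposite each other by anti-synchronization (AS) control, and estimate the center directly from differences of squared distances. Related AS designs treat stochastic targets, ground groups and noisy distances [7]–[9].

These results analyze particular laws. They leave open how small the error can be under *any* law, and hence whether two agents are enough for a group. The convergence to zero asserted in [1] cannot hold over all speed-bounded motions, because the latest target move is unseen. The real question is whether the error can be held to the size of one move, and what determines it otherwise. We know of no earlier matching bounds for this problem.

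The contributions are as follows. They concern deterministic controllers under Assumptions 1–4 below.

1. In contrast to bounds for a fixed law, the minimax error is determined in order for every dimension, group size and simplex formation (Theorems 1 and 2). The constants do not depend on $M$. With exact distances, an error of the size of one move can be guaranteed for all parameters if and only if $M=1$ or $m\ge n$.
2. The direct center estimation proposed in [1] is justified, but with an additional statistic. For $m\le n$, differences of squared distances alone cannot beat the order $\kappa r$. For $m<\min\{M,n\}$, the optimal order is attained from each agent's mean squared distance, without locating any target.
3. For two agents on a preset horizontal circle in space, the minimax error is asymptotic to $(2\lfloor M/2\rfloor/M)\kappa R$ in the regime of slow targets, fast sampling and small noise (Theorem 3).

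The lower bounds use the standard device of two motions with identical readings; see, e.g., [10]. Our probing is finite-difference estimation [11], its cost is an instance of dual control [12], and Law V is a direct search [13].

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm. Both $a\lesssim b$ and $a=O(b)$ mean that $a$ is at most $b$ times a constant depending only on $n$ and the speed margin $\delta$ below.

## II. Problem Formulation

### A. System models

The agents $i=1,\dots,m$ and targets $j=1,\dots,M$ move in $\mathbb R^n$, where $2\le m\le n+1$ and $n\ge2$:
$$x_i(k+1)=x_i(k)+u_i(k),\qquad s_j(k+1)=s_j(k)+h_j(k).$$
The target-center is $C=\frac1M\sum_js_j$, and the agents' center is $c=\frac1m\sum_ix_i$.

**Assumption 1.** $\|u_i\|\le U$ and $\|h_j\|\le v$, where $0<v\le(1-\delta)U$ for a fixed $\delta\in(0,\frac12]$. Write $\kappa=v/U$.

**Assumption 2.** $\|s_j(k)-C(k)\|\le R$ for all $j,k$. The targets are points and may coincide. Their motion is otherwise arbitrary.

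**Assumption 3.** The agents know their own positions in a common frame and share labelled readings $l_{ij}(k)$ with
$$\big|\,l_{ij}(k)-\|x_i(k)-s_j(k)\|\,\big|\le\varepsilon .$$

**Assumption 4.** The desired radius $r$ satisfies $U,R,\varepsilon\le r$.

A *controller* knows the parameters and chooses $u_i(k)$ deterministically from the data up to instant $k$.

### B. Objective

Let $\zeta_1,\dots,\zeta_m$ be the unit vertices of a regular simplex centered at the origin. A *formation* is a placement $x_i=c+rG\zeta_i$ with orientation $G\in SO(n)$.

**Definition 1.** The encirclement error is
$$e(k)=\min_{G\in SO(n)}\max_i\|x_i(k)-C(k)-rG\zeta_i\|.$$
The minimax error $E^*$ is the infimum over controllers of the worst value of $\limsup_ke(k)$. The worst case is taken over all initial positions, target motions and reading errors.

For $m=2$, $e=0$ means that the agents are anti-synchronized about $C$ at radius $r$. In general $e\ge\|c-C\|$, and each agent is at least $r-R-e$ from each target.

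**Definition 2.** For $n=3$ and $m=2$, let $\Upsilon(k)=r(\cos\omega k,\sin\omega k,0)$ with $0\le\omega r\le U/2$. The minimax error $E^\circ$ is defined in the same way from
$$e^\circ(k)=\max\{\|x_1-C-\Upsilon\|,\ \|x_2-C+\Upsilon\|\}.$$

**Remark 1.** Definition 2 corresponds to the preset-trajectory objective of [1]. Definition 1 leaves the orientation free, so its lower bounds apply to every orbit.

The answer is expressed through the *effective spread*
$$\rho=\begin{cases}0,&M=1\text{ or }m\ge n,\\ \min\{R,\kappa r\},&2\le M\le m<n,\\ R,&m<\min\{M,n\},\end{cases}$$
and the quantity
$$\Phi=\begin{cases}v+\varepsilon,&m=n+1,\\ v+\varepsilon+\min\{\kappa r,\ \kappa\rho+\sqrt{v\rho+\varepsilon r}\},&m\le n.\end{cases}\tag{1}$$

## III. Estimate-Control Law

The agents first assemble in a formation and then remain in one. A law is thus a motion of $c$ and $G$, and $e\le L:=\|C-c\|$.

Turning by an angle $\varphi$ means multiplying $G$ by $\exp S$, with $S$ skew-symmetric and $\|S\|\le\varphi$. This moves each agent by at most $r\varphi$. Any orientation can be reached with total angle at most $\pi$.

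Let $H$ be the $(m-1)$-dimensional span of the vectors $G\zeta_i$, and let $P$ be the orthogonal projection onto $H$. Put
$$\lambda=\sqrt{\varepsilon/r},\qquad U_0=\min\{U,2v\},$$
so that $v\le(1-\delta)U_0$. Let $\sigma=R$ if $M\ge2$, and $\sigma=0$ if $M=1$.

### A. Estimator design

**Lemma 1.** In a formation, with $y=s_j-c$, the readings of target $j$ determine:

- $\|y\|^2$ within $3\varepsilon(\|y\|+r)$;
- $Py$ within $O(\lambda^2(\|y\|+r))$;
- $q=\|y-Py\|^2$ within $O(\lambda^2(\|y\|+r)^2)$, and $\sqrt q$ within $O(\lambda(\|y\|+r))$.

*Proof:* We have $\sum_i\zeta_i=0$ and $\sum_i(G\zeta_i)(G\zeta_i)^T=\frac m{m-1}P$. Therefore
$$\frac1m\sum_i\|s_j-x_i\|^2=\|y\|^2+r^2,\qquad \sum_i\|s_j-x_i\|^2G\zeta_i=-\frac{2rm}{m-1}Py .$$
Each squared reading errs by at most $\varepsilon(2\|y\|+2r+\varepsilon)\le3\varepsilon(\|y\|+r)$. This gives the first two claims. The third follows from $q=\|y\|^2-\|Py\|^2$ and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, after replacing a negative estimate by zero. ∎

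Averaging over $j$, the $m$ numbers $\frac1M\sum_jl_{ij}^2$ give estimates of $P(C-c)$ and of
$$Q=\frac1M\sum_j\|s_j-c\|^2,\qquad L^2\le Q\le L^2+\sigma^2 .$$
The first is the information used in [1]. The second reveals the remaining coordinates once $c$ moves.

A *probe* of length $\ell$ along a unit vector $w$ moves $c$ by $\ell w$ and back.

**Lemma 2.** Fix an orthogonal projection $\Pi$ and a nonempty set $J$ of targets. Suppose that
$$F(k)=\frac1{|J|}\sum_{j\in J}\|\Pi(s_j(k)-c(k))\|^2$$
is known within $\eta_F$. Starting at $k_0$, probe along an orthonormal basis of the range of $\Pi$, using $T=\lceil2\ell/U\rceil$ steps per leg. Put $\alpha=2nTv/\ell$, so that $\alpha\lesssim\kappa+v/\ell$. If $\alpha\le1$, the mean of $\Pi(s_j(k_0)-c(k_0))$ over $J$ is determined within
$$O\big(\alpha(\sqrt{F(k_0)}+\ell)+\eta_F/\ell\big).$$

*Proof:* Write $y_j=\Pi(s_j(k_0)-c(k_0))$, with mean $\bar y$. At the far end of the probe along $w$, this vector has become $y_j+\xi_j-\ell w$, where $\|\xi_j\|\le\alpha\ell$. At that instant,
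$$F(k)-F(k_0)-\ell^2=-2\ell\langle\bar y,w\rangle+\frac1{|J|}\sum_{j\in J}\big(2\langle y_j-\ell w,\xi_j\rangle+\|\xi_j\|^2\big).\tag{2}$$
The last term has magnitude at most $\alpha\ell(2\sqrt{F(k_0)}+3\ell)$. Divide by $2\ell$. ∎

### B. Controller design

Three constants are chosen in order, depending only on $n$ and $\delta$: a large $B$, a large $K\ge B$, and a small $\kappa_0\le1/K$.

Laws I–IV run in cycles. A sensing stage produces an estimate $\hat C$, and then $c$ travels straight to $\hat C$. Travel is at speed $U$ unless stated otherwise.

**Law I (turning).** Hold $c$ fixed. Turn by $U/r$ per step so that $H$ contains each coordinate axis in succession, and read the corresponding coordinates by Lemma 1.

**Law II ($m\ge n$).** If $m=n+1$, Lemma 1 gives $\hat C$ at once. If $m=n$, let $\nu$ be a unit normal of $H$ and put $t_j=\langle s_j-c,\nu\rangle$. Only the signs of the $t_j$ are missing.

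Set $\Lambda=3r+\max_jl_{1j}$, and let $\ell$ be the least positive multiple of $U_0$ with $\ell\ge K\lambda\Lambda$. Move $c$ by $\ell\nu$ at speed $U_0$. Declare $t_j$ positive if the measured $|t_j|$ has decreased, and negative otherwise.

**Law III (direct probing).** Apply Lemma 2 with $\Pi=I$, $F=Q$ and
$$\ell=K\big(v+\sqrt{v\sigma+\varepsilon r}\big).$$
Travel at speed $U/2$. Since $Q$ does not depend on $G$, the orientation may meanwhile follow any preset motion of at most $U/(2r)$ per step.

**Law IV (aligned probing, $2\le M\le m<n$).** Put $\Phi_1=v+\kappa\rho+\sqrt{v\rho+\varepsilon r}$ and $\ell=K\Phi_1$. Each cycle has three stages.

1. With $G$ fixed, estimate every $s_j$. Use Lemma 1 along $H$, and Lemma 2 with $\Pi=I-P$ and $J=\{j\}$ across $H$.
2. Travel to the mean $\hat C$ of these estimates $\hat s_j$.
3. For as many steps as the first two stages took, hold $c$ fixed and turn by up to $U/r$ per step, as follows.

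Cycles are grouped into *epochs*. The first cycle of an epoch supplies offsets $\hat d_j=\hat s_j-\hat C$. They sum to zero, so they lie in a subspace $H^*$ of dimension $m-1$.

By the singular value decomposition, $H$ and $H^*$ have orthonormal bases $a_p$ and $a_p^*$ such that $\langle a_p,a^*_{p'}\rangle=0$ for $p\ne p'$, and $a_p,a_p^*$ form an angle $\varphi_p\le\pi/2$. The turning stages rotate each $a_p$ toward $a_p^*$ by $t\varphi_p$, with $t$ increasing from $0$ to $1$. The epoch ends with the cycle in which $H=H^*$.

For $d=\sum_p\beta_pa_p^*\in H^*$, we have $\operatorname{dist}(d,H)^2=\sum_p\beta_p^2\sin^2((1-t)\varphi_p)$. Hence
$$\operatorname{dist}(\hat d_j,H)\text{ does not increase during an epoch.}\tag{3}$$

**Law V (search).** Fix a finite set $W$ of unit vectors such that every unit vector has inner product at least $1-\delta/4$ with one of them. Let $\ell$ be the least positive multiple of $U_0$ with $\delta\ell\ge96\sqrt{\varepsilon r}$.

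A *block* moves $c$ by $\ell w$ at speed $U_0$. It *succeeds* if the measured $\sqrt Q$ falls by at least $\delta\ell/4$. Repeat $w$ until a block fails, then pass cyclically to the next element of $W$.

The following lemma handles the travel stage.

**Lemma 3.** Suppose travel is at a speed $U'$ with $v\le(1-\delta)U'$. In each cycle, let $L$ denote the starting error. Suppose that $c$ and all targets stay within $\eta$ of their starting positions during sensing, and that $\hat C$ is within $\eta$ of the starting $C$. If $\eta\le\delta L/8+\eta_0$ in every cycle, then $\limsup_kL(k)\lesssim\eta_0+v$.

*Proof:* Travel takes at most $(L+2\eta)/U'+1$ steps. The next cycle therefore starts with
$$L'\le2\eta+(1-\delta)(L+2\eta)+v\le(1-\delta/2)L+4\eta_0+v .$$
Within the cycle, the error is at most $2L+4\eta+v$. ∎

The first readings bound the initial error. The controller can therefore compute a number of cycles after which $L\lesssim\eta_0+v$.

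## IV. Convergence Analysis

### A. Attainable error

**Theorem 1.** Under Assumptions 1–4, $E^*\lesssim\Phi$.

*Proof:* Hidden constants are independent of $B,K,\kappa_0$, except in the final bound of each step and in Step 6.

*Step 1: if $\varepsilon\le\kappa_0r$, Law I has steady error $O(\kappa r+\varepsilon)$.*

Sensing takes $O(r/U)$ steps, during which the targets move $O(\kappa r)$. By Lemma 1, every target is located within $\eta\lesssim\kappa r+\lambda^2(L+r)$. Since $\lambda^2\le\kappa_0$ and $v\le\kappa r$, Lemma 3 gives the claim.

*Step 2: if $\varepsilon\le\kappa_0r$, Law II has steady error $O(v+\varepsilon)$ for $m=n+1$, and $O(v+\sqrt{\varepsilon r})$ for $m=n$.*

For $m=n+1$, use Lemma 3 with $\eta\lesssim\lambda^2(L+r)$.

For $m=n$, the starting values satisfy $\|s_j-c\|+r\le\Lambda\le L+6r$. Before and after the move, $|t_j|$ is thus known within $O(\ell/K+\lambda\ell)$, which is less than $\delta\ell/2$.

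The move decreases $t_j$ by an amount between $\delta\ell$ and $2\ell$. The sign is therefore read correctly whenever the starting $|t_j|$ is at least $2\ell$. Otherwise a wrong sign costs $O(\ell)$. Hence $\eta\lesssim\ell\lesssim v+K\lambda(L+r)$, and Lemma 3 applies.

*Step 3: if $\kappa\le\kappa_0$, Law III has steady error $O(v+\kappa\sigma+\sqrt{v\sigma+\varepsilon r})$.*

Here $\alpha\lesssim1/K$ and $\eta_F\lesssim\varepsilon(L+r+\ell)$. Also $\varepsilon\le\ell/K$, $v\sigma\le\ell^2$ and $\varepsilon r\le\ell^2$. Lemma 2 gives
$$\eta\lesssim\ell+\alpha(L+\sigma)+\frac{\varepsilon(L+r+\ell)}{\ell}\lesssim\frac LK+\kappa\sigma+\ell .$$
Apply Lemma 3 with $U'=U/2$.

*Step 4: if $\kappa,\lambda^2\le\kappa_0$, $\rho=\kappa r$ and $\Phi_1\le2\kappa r$, Law IV has steady error $O(\Phi_1)$.*

Let $D=\max_j\operatorname{dist}(s_j-C,H)$. Note that $\varepsilon\le\sqrt{\varepsilon r}\le\Phi_1$ and $\ell\le2r$.

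To initialize, run Law I until $L\lesssim\kappa r$. Locate the targets with one more sensing stage, and turn $H$ to contain the estimated offsets. This takes $O(r/U)$ further steps and leaves $L,D\lesssim\kappa r$.

Consider a cycle that starts with $L\le B\kappa r$ and $D\le3B\kappa r$. Each $q$ is measured within $O(\varepsilon r)$, and initially $\sqrt q\le L+D$. The choice of $\ell$ gives
$$\alpha\lesssim1/K,\qquad \alpha\ell+\alpha\rho+\varepsilon r/\ell\lesssim\Phi_1 .$$
By Lemmas 1 and 2, every target is located within
$$\eta\lesssim\alpha(L+D)+\Phi_1\lesssim\kappa r .$$
The cycle lasts $O(1+(\ell+L+\eta)/U)=O(r/U)$ steps. The next one starts with
$$L'\lesssim\eta+\kappa(\ell+L)+v\lesssim L/K+\alpha D+\Phi_1\lesssim\kappa r .\tag{4}$$

An epoch needs at most $\lceil\pi r/(2U)\rceil$ turning steps, and half of each cycle is available for turning. So, as long as its cycles start within the stated bounds, the epoch lasts $O(r/U)$ steps, and
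$$\|\hat d_j-(s_j-C)\|\lesssim\kappa r .\tag{5}$$

Choose $B$ larger than the constants in the initialization, in the last bound of (4), and in (5). Suppose an epoch starts with $L,D\le B\kappa r$. Then $\operatorname{dist}(\hat d_j,H)\le2B\kappa r$. By (3)–(5) and induction over its cycles, $D\le3B\kappa r$ throughout the epoch, and each cycle starts with $L\le B\kappa r$. At the end $H=H^*$, so $D\le B\kappa r$ again. The bounds therefore persist forever.

Since $\alpha D\lesssim B\Phi_1$, (4) now gives $L'\le L/2+O(B\Phi_1)$. Within a cycle the error is $O(L+\ell+\eta)$, which proves the claim.

*Step 5: Law V always has steady error $O(v+\sigma+\sqrt{\varepsilon r})$.*

Put $f=\sqrt Q\ge L$. The estimate of $Q$ errs by at most $3\varepsilon(f+r)$. Considering $f\ge\sqrt{\varepsilon r}$ and $f<\sqrt{\varepsilon r}$ separately shows that $f$ is measured within $6\sqrt{\varepsilon r}\le\delta\ell/16$. A successful block thus lowers $f$ by at least $\delta\ell/8$, and any block that lowers $f$ by $\delta\ell/2$ succeeds. No block raises $f$ by more than $2\ell$.

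Call one pass through $W$ a *round*, and let $N=|W|$. A round has $N$ failures and finitely many successes. During it, $f$ never exceeds its starting value by more than $2(N+1)\ell$.

Suppose a round starts with $f\ge K(\sigma+\ell)$ and has fewer than $32N/\delta$ successes. Then $C-c$ changes by $O(\ell)$ during the round. For large $K$, the vector $(C-c)/f$ stays within $\delta/4$ of a fixed unit vector. This vector is minus the gradient of $f$ with respect to $c$. Some $w\in W$ therefore lowers $f$ by at least
$$(1-\delta/2)\ell-(1-\delta)\ell=\delta\ell/2$$
in each of its blocks, even after target motion is included. That direction never fails, a contradiction.

Every round starting with $f\ge K(\sigma+\ell)$ thus has at least $32N/\delta$ successes and lowers $f$ by at least $2N\ell$. Hence $\limsup f\lesssim\sigma+\ell$, where $\ell\lesssim v+\sqrt{\varepsilon r}$.

*Step 6: choice of law.*

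If $\varepsilon>\kappa_0r$, Law V gives $O(r)=O(\Phi)$. Otherwise there are three cases.

- If $m\ge n$, the better of Laws I and II gives $O(\Phi)$.
- If $m<n$ and $\kappa>\kappa_0$, then $\rho\gtrsim\sigma$ and $\Phi\gtrsim v+\sigma+\sqrt{\varepsilon r}$. Use Law V.
- If $m<n$ and $\kappa\le\kappa_0$, use Law I when the minimum in (1) is $\kappa r$. When it is not, use Law III if $\rho=\sigma$. In the remaining case $\rho=\kappa r$ and $\Phi_1\le2\kappa r$, so Law IV applies. ∎

**Remark 2.** For estimating the center, Laws I, III and V need only the $m$ mean squared readings. When $m<\min\{M,n\}$, the optimal order is therefore attained without labels. Theorem 2 shows that labels cannot improve it.

### B. Unavoidable error

**Theorem 2.** Under Assumptions 1–4, $E^*\gtrsim\Phi$. Moreover, if $m\le n$, any controller whose only readings are the exact differences $\|x_i-s_j\|^2-\|x_1-s_j\|^2$ has worst-case steady error $\gtrsim\kappa r$.

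*Proof:* Fix a controller. Say that a level $a$ can be *forced* if every finite admissible history can be extended to a later instant with $e\ge a$. Concatenating such extensions gives $\limsup e\ge a$.

Two facts will be used. The history up to $k$ determines the agents' positions at $k+1$. Also, Assumption 2 is convex in the target positions, so the targets can move to any admissible configuration in finite time.

*Step 1: the levels $v$ and $\varepsilon$.*

Translate all targets by $vw$ or by $-vw$ in one step, where $w$ is a unit vector. The agents' next positions are the same in both cases, so one choice gives $e\ge v$.

Next, translate all targets gradually by $\pm\varepsilon w$, while reporting the distances to their original positions. Both motions have the same admissible readings, so one gives $e\ge\varepsilon$.

This settles $m=n+1$. From now on $m\le n$, and only levels $a\ge v$ need attention.

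*Step 2: splitting a cluster.*

Put $\Gamma=2(n+1)$ and let $v\le a\le\theta\kappa r$, where $\theta>0$ is a small constant. In the constructions below, the target-center stays within $\Gamma a$ of a fixed point $C_0$.

Call an instant *regular* if $\|c-C_0\|\le(\Gamma+1)a$ and the agents are all within $a$ of their places in some formation. If the next instant is irregular, hold the targets still. Then $e\ge a$, and the extension is complete. We may thus assume that all instants are regular. In particular,
$$\|c(k+1)-c(k)\|\lesssim\min\{U,a\}.\tag{6}$$

Let $H(k)$ be the span of the vectors $x_i(k)-c(k)$. On vectors $\beta$ with zero sum, the map $\beta\mapsto\sum_i\beta_i(x_i-c)$ has least singular value at least $r-2a\sqrt m\ge r/2$. Each $x_i-c$ moves at most $2U$ per step. Consequently,
$$\text{every unit vector of }H(k+t)\text{ is within }O(tU/r)\text{ of }H(k).\tag{7}$$

Suppose at least $M/\Gamma$ targets sit at a point $b$, and the target-center is at $C_0$. Keep the other targets still. Consider the two motions that put this cluster at
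$$b\pm A(k)w(k).$$
Here $w(k)$ is a unit vector, and $A$ grows from $0$ to $\Gamma a$ by at most $v/2$ per step. This takes $O(a/v)$ steps. Both motions obey the speed limit provided that
$$\Gamma a\|w(k+1)-w(k)\|\le v/2 .\tag{8}$$
Their centers end at least $2a$ apart. If they also satisfy Assumption 2 and admit the same readings, the level $a$ is forced.

We choose $w(k)$ orthogonal to a specified proper subspace $V(k)$, taking $w(k+1)$ nearest to $w(k)$. Then $\|w(k+1)-w(k)\|$ is at most $\sqrt2$ times the length of the projection of $w(k)$ onto $V(k+1)$.

*Step 3: the level $a=\theta\min\{\kappa r,\sqrt{\varepsilon r}\}$.*

Gather all targets at $b=C_0$, and take $V(k)=H(k)$. By (7), the left side of (8) is $O(aU/r)=O(\theta v)$, so (8) holds.

For each agent, the two squared distances differ by
$$4A|\langle w,b-x_i\rangle|=4A|\langle w,b-c\rangle|\lesssim a^2 .$$
Both distances are at least $r/2$. They therefore differ by $O(a^2/r)\le2\varepsilon$, and their average is an admissible reading for both motions.

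Since $w\perp H$, the differences of squared distances agree exactly in the two motions. Taking $a=\theta\kappa r$ instead proves the last assertion of the theorem.

*Step 4: the level $a=\theta\min\{\kappa r,\max\{\kappa\rho,\sqrt{v\rho}\}\}$, for $m<n$ and $M\ge2$.*

The condition $a\ge v$ implies $v\le\theta\rho$, $a\le\theta\rho$ and $U/r\le\theta$. We first arrange a group of diameter at most $\rho/2$, with a cluster of at least $M/\Gamma$ targets at a point $b$ satisfying
$$\operatorname{dist}(b-C_0,H(k_0))\ge c_1\rho .\tag{9}$$
The constant $c_1>0$ depends only on $n$.

If $M>m$, distribute the targets as evenly as possible among the vertices of a regular $m$-dimensional simplex of edge $\rho/2$. Its direction space contains a unit vector orthogonal to $H(k_0)$. The simplex has width $\gtrsim\rho$ along that vector, so some vertex satisfies (9).

If $2\le M\le m$, gather the targets at $C_0$ and choose a unit vector $p$ orthogonal to the current $H$. Move two targets symmetrically to $C_0\pm\theta_1\rho p$ in $\lceil\theta_1\rho/v\rceil$ steps. Because $\rho\le\kappa r$, the quantity in (7) is $O(\theta_1+\theta)$ over this interval. For a small constant $\theta_1\le1/4$ and small $\theta$, either target satisfies (9). A single target is a large enough cluster here.

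Now split the cluster. Over the $O(a/v)$ steps of the split, the quantity in (7) is $O(\theta)$. Also $\|c-C_0\|\lesssim\theta\rho$. For small $\theta$, the vector $g=b-c$ thus satisfies
$$\|g\|\le\rho,\qquad \operatorname{dist}(g,H)\ge c_1\rho/2$$
throughout.

Take $V(k)=H(k)+\mathbb Rg(k)$, which has dimension $m<n$. All agents lie in the hyperplane through $b$ normal to $w(k)$. The two cluster positions are mirror images in this hyperplane, so their distances to every agent agree exactly. The group diameter is at most $\rho/2+\Gamma a\le R$.

It remains to check (8). By (7), the projection of $w(k)$ onto $H(k+1)$ has length $O(U/r)$. By (6), $|\langle w(k),g(k+1)\rangle|\lesssim\min\{U,a\}$. Splitting $g(k+1)$ along and across $H(k+1)$ gives
$$\|w(k+1)-w(k)\|\lesssim\frac Ur+\frac{\min\{U,a\}}{\rho}.$$
We have $aU/r\le\theta v$. If $\kappa\rho\ge\sqrt{v\rho}$, then $aU/\rho\le\theta v$. Otherwise $a^2/\rho\le\theta^2v$. So (8) holds for small $\theta$.

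The sum of the levels in Steps 1, 3 and 4 is $\gtrsim\Phi$. Hence so is the largest of them. ∎

### C. The constant on a preset circle

**Theorem 3.** Let $n=3$ and $m=2$, fix $M\ge2$, and put $\mu=2\lfloor M/2\rfloor/M$. Consider any sequence of problems satisfying Assumptions 1–4 and Definition 2, along which
$$\kappa\to0,\qquad U=o(\kappa R),\qquad \varepsilon r=o(\kappa^2R^2).$$
Then
$$E^\circ=(\mu+o(1))\,\kappa R .$$

*Proof:* Constants in this proof may depend on $M$.

*Upper bound.* Run Law III on the preset circle until $L=O(\kappa R)$. Let $\ell$ be the least positive multiple of $U$ with $\ell\ge\sqrt{\varepsilon r}$. Both $\ell$ and $\varepsilon r/\ell$ are $o(\kappa R)$.

In each subsequent cycle, freeze the baseline direction $\nu$ and make $M+2$ probes of length $\ell$ at full speed $U$. Let $y_j$ be the component of $s_j-c$ orthogonal to $\nu$ at the start of the cycle.

During one leg a target moves at most $\kappa\ell$. Apply (2) to that leg alone, with $F=q$. A probe along $w\perp\nu$ then determines $\langle y_j,w\rangle$ within
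$$\kappa\|y_j\|+o(\kappa R).\tag{10}$$
Lemma 1 gives $\|y_j\|$ and the component along $\nu$ within $o(\kappa R)$.

Two orthogonal probes give preliminary estimates $\tilde y_j$ with
$$\|\tilde y_j-y_j\|\le\sqrt2\,\kappa\|y_j\|+o(\kappa R).$$
Let $n_j$ be the direction of $\tilde y_j$, chosen arbitrarily in $\nu^\perp$ if $\tilde y_j=0$. Probe once along each $\tau_j=\nu\times n_j$. Estimate the $\tau_j$-coordinate of $y_j$ by this probe, and its $n_j$-coordinate by the measured $\|y_j\|$.

Put $z_j=\|y_j\|n_j-y_j$, so that $\|z_j\|\le2\|\tilde y_j-y_j\|$. For $y_j\ne0$,
$$0\le\|y_j\|-\langle y_j,n_j\rangle\le\min\Big\{\|z_j\|,\ \frac{\|z_j\|^2}{2\|y_j\|}\Big\}=o(\kappa R).$$
The last equality uses the first entry when $\|y_j\|\le\kappa R$, and the second otherwise. When $y_j=0$, the difference is zero.

Also, $\|y_j\|\tau_j=\nu\times(s_j-C)+O(\kappa R)$. By (10), the estimate of $s_j$ therefore has error
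$$\vartheta_j\,\kappa\,\nu\times(s_j-C)+o(\kappa R),\qquad|\vartheta_j|\le1 .$$

For a unit vector $p$, the numbers $\langle p,\nu\times(s_j-C)\rangle$ lie in $[-R,R]$ and sum to zero. Either the positive ones or the negative ones number at most $\lfloor M/2\rfloor$. Their absolute values thus sum to at most $2\lfloor M/2\rfloor R$. It follows that
$$\|\hat C-C\|\le(\mu+o(1))\kappa R .$$

The probes and the phase lost during them contribute $O(\ell)$ to $e^\circ$. Recover the phase by turning at rate $U/r$. Then travel to $\hat C$ at speed $U/2$ while following the circle.

The cycle lasts $O(\kappa R/U)$ steps, so the targets move only $O(\kappa^2R)$ during it. From the second cycle on, both ends of the travel segment are within $(\mu+o(1))\kappa R$ of $C$. By convexity, so is the whole segment.

*Lower bound.* Fix $\theta\in(0,1)$, put $a=\theta\kappa R$, and let $e_3$ be the vertical unit vector. Place $\lfloor M/2\rfloor$ targets at each of
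$$b_\pm=C_0\pm(R-2a)e_3 .$$
Place the remaining target, if any, at $C_0$.

The center will stay within $a$ of $C_0$. As in Theorem 2, we may therefore assume that the agents stay within $2a$ of $C_0\pm\Upsilon(k)$, since otherwise $e^\circ\ge a$ is already forced.

For each $b\in\{b_+,b_-\}$, let $w_b(k)$ be the unit normal to the plane through $b,x_1(k),x_2(k)$. Choose its sign so that $w_b=e_3\times\Upsilon/r+O(\kappa)$. Consider the two motions that put each cluster at $b+Aw_b$, or each at $b-Aw_b$. They have identical distances and satisfy Assumption 2 for $A\le a$.

Write $w=w_b(k)$. At instant $k+1$, the baseline has length $(2+o(1))r$. The vector $b-c$ has a component $O(a)$ along the baseline and a component of length $(1+o(1))R$ across it. The squared projection of $w$ onto the new plane is therefore at most
$$(1+o(1))\left(\frac{\langle w,u_1-u_2\rangle^2}{4r^2}+\frac{\langle w,u_1+u_2\rangle^2}{4R^2}\right)+o\Big(\frac{U^2}{R^2}\Big)\le(1+o(1))\frac{U^2}{R^2}.$$
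The last inequality uses $R\le r$ and the parallelogram law.

Consecutive normals differ by $o(1)$, so $a\|w_b(k+1)-w_b(k)\|\le(\theta+o(1))v$. Thus $A$ can grow to $a$ at rate $(1-\theta)v/2$ without violating the speed limit. The two centers end $(2\mu+o(1))a$ apart, which forces the level $(\mu+o(1))a$. Finally, let $\theta\to1$. ∎

## V. Examples: Two and Three Agents in Space

Take $n=3$ and exact distances. In the fast-sampling limit, $v,U\to0$ with $\kappa,R,r$ fixed. Theorems 1 and 2 give the following orders.

| Agents | Targets | Effective spread $\rho$ | Fast-sampling error |
|---|---|---|---|
| 2 | 1 | $0$ | $0$ |
| 2 | 2 | $\min\{R,\kappa r\}$ | $\kappa\min\{R,\kappa r\}$ |
| 2 | 3 or more | $R$ | $\kappa R$ |
| 3 | any | $0$ | $0$ |

Two agents can keep their baseline close to a pair of targets, but no line stays close to a triangle. The advantage for a pair requires freedom of orientation. By Theorem 3, it disappears on a preset circle.

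At a finite sampling rate, take two agents, $M\ge3$ and $v\le R$. Formula (1) has three regimes:

- for $U^2\le vR$, the error has order $vR/U$;
- for $vR\le U^2\le vr^2/R$, it has order $\sqrt{vR}$;
- for $U^2\ge vr^2/R$, it has order $vr/U$.

In the middle regime, extra speed does not improve the order. A longer probe gives a better estimate, but it also moves the agents off center.

## VI. Conclusion

The minimax error of range-only encirclement has been determined in order under Assumptions 1–4. Its leading constant has also been found for two agents on a preset circle in the regime of Theorem 3. Two agents in space cannot in general hold a group's center to within the order of one target move, whereas three agents with exact distances can. For three or more targets, direct center estimation achieves the best order available to two agents.

The results concern deterministic controllers, single-integrator agents and steady-state error. Collision avoidance during acquisition, randomized controllers and vehicle dynamics remain for future work.
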